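# Certifying a Junction from a Score Shell without Assuming a Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

On one sphere, the Gaussian score of a homogeneous measure identifies its weighted branches, provided that only homogeneous measures compete. We ask whether the sphere can also show that the junction is there. The answer depends on one integer $L$, half the least degree of a nonzero nonnegative form vanishing on the branches. In the plane, $L$ is the number of lines spanned by the rays. The score and its first $L-1$ derivatives on any one sphere determine the junction, up to total scale, among all positive measures of polynomial growth. With one derivative fewer, the vertex can be deleted or replaced by any other junction while the shell data stay exactly the same. For score values known to accuracy $\varepsilon$ on a shell of thickness $h$, the worst-case off-cone moment has exact order $\min\{1,\varepsilon/h^{L-1}\}$. The obstruction disappears across noise levels: a measure has a homogeneous tangent limit at a point if and only if its radial score converges on one shrinking shell. The local dimension is then a principal Robin eigenvalue.

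## 1 Introduction

Let $s_\sigma=\nabla\log(\mu*\varphi_\sigma)$ be the score of a measure $\mu$ on $\mathbb R^D$, $D\ge2$, at Gaussian noise level $\sigma$. Zhao and Ni [1] showed how to read a branch point from this field. They calibrate a center and a homogeneity degree, and then recover the angular measure from the tangential score on one shell. Their identification assumes a homogeneous measure. Their finite-noise certificates assume a bound on the error of that model.

A shell of data that passes through this procedure therefore names a junction, but only conditionally. We study the condition:

> If a score field agrees with that of a junction on a shell, must the underlying measure have that junction?

A dimension count suggests that it need not. Shell data are finitely many functions of $D-1$ variables, whereas a density is a function of $D$ variables. Positivity overturns this count, at an order that we determine exactly. Our contributions are:

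1. **A sharp one-shell dichotomy.** For every cone, in every dimension, we find how many score derivatives on a shell exclude all competing measures. The shell need not be centered at the vertex or surround it. Below the threshold, the same data are compatible with every tangent geometry at the vertex.
2. **A thickness law for score values.** Derivatives can be replaced by values on a shell of thickness $h$. Accuracy $o(h^{L-1})$ is necessary and sufficient to force convergence of the score inside the shell.
3. **A score criterion for the tangent model.** As $\sigma\to0$, the radial shell score converges exactly when a homogeneous tangent limit exists. Its limit determines the dimension and angular measure. A rate for this scalar observable implies the tangent-approximation rate assumed in [1].

## 2 Junction order and one-shell rigidity

Let $\mathcal M$ be the nonzero positive Radon measures on $\mathbb R^D$ whose mass on the open ball $B_t=B(0,t)$ grows at most polynomially. In Sections 2 and 3, lengths are in units of the noise level. Put

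$$q_\mu(z)=\int e^{-|z-u|^2/2}\,d\mu(u),\qquad F_\mu=\nabla\log q_\mu .$$

### 2.1 The order of a junction

A *cone* is a nonempty closed set $\Gamma$ with $t\Gamma=\Gamma$ for all $t>0$. A *junction of shape* $\Gamma$ is a measure $\nu\in\mathcal M$ whose support lies in $\Gamma$ and coincides with $\Gamma$ near the origin. This includes all homogeneous measures, as well as truncated rays with nonconstant densities.

A *form* is a real homogeneous polynomial. The *order* of $\Gamma$ is

$$L(\Gamma)=\min\{\ell\ge1:\ \text{some form }P\ge0,\ P\not\equiv0,\text{ of degree }2\ell\text{ vanishes on }\Gamma\},$$

with $\min\emptyset=\infty$.

**Proposition 1 (Computing the order).**

1. $L=1$ if and only if $\Gamma$ lies in a hyperplane. If $\Gamma$ has interior points, $L=\infty$.
2. For finitely many planar rays, $L$ is the number of distinct lines that they span.
3. For $K$ rays in $\mathbb R^D$, $L\le\ell$ whenever $K<\binom{\ell+D-1}{\ell}$.

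Appendix E gives the proof. It also shows that restricting $P$ to sums of squares can give the wrong order.

### 2.2 Rigidity and impostors

Fix any $c\in\mathbb R^D$ and $R>0$. Write $B=B_R$ and $S=\partial B$, so that the query shell is $c+S$. For $k\ge1$, write $\mu\sim_k\nu$ if

$$\partial^\alpha F_\mu=\partial^\alpha F_\nu\quad\text{on }c+S,\qquad|\alpha|\le k-1 .$$

Thus $k=1$ observes the full score and $k=2$ adds its Jacobian. Write $\mu\sim_0\nu$ if the tangential components of the scores agree on the shell, which is the observation used in [1].

**Idea.** Up to a known factor, $q_\mu$ is a Laplace transform. Applying $P(\partial)$ to that transform gives a nonnegative function that detects mass outside $\{P=0\}$. One positive average of this function can be computed from shell data of order $L$. At lower order, no nonnegative test function available on the shell vanishes on the junction, and convex duality lets mass move.

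**Theorem 1 (One-shell dichotomy).** Let $\nu$ be a junction of shape $\Gamma$, let $L=L(\Gamma)$, and let $k\ge0$ be an integer.

**(a)** If $k\ge L$, every $\mu\in\mathcal M$ with $\mu\sim_k\nu$ is a constant multiple of $\nu$.

**(b)** If $k<L$, then for every $\rho>0$ there is $\delta\in(0,\rho)$ with the following property. For every positive measure $\lambda$ on $B_\delta$ of mass at most $\delta$, including $\lambda=0$, there is a nonnegative $g\in C_c^\infty(\{\delta<|u|<2\rho\})$ such that

$$\mu=\lambda+g(u)\,du+\nu|_{\{|u|\ge\rho\}}\tag{1}$$

satisfies $\mu\sim_k\nu$.

The proofs are in Appendices A and B. Part (a) needs no calibration, homogeneity, or restriction on the support of the competitor.

In part (b), the choice $\lambda=0$ removes a neighborhood of the vertex. If $\nu$ is compactly supported and $\rho$ is large, this impostor has a $C_c^\infty$ density. Taking $\lambda$ to be a small piece of another homogeneous measure instead installs any prescribed dimension and angular measure at the vertex.

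| Junction | $L$ | Least shell data that exclude all competitors |
|---|---|---|
| Planar endpoint or line | 1 | Score |
| Planar corner, T, or X | 2 | Score and Jacobian |
| Planar Y with no opposite rays | 3 | Score and two derivatives |
| Fewer than $D(D+1)/2$ rays spanning $\mathbb R^D$ | 2 | Score and Jacobian |
| Solid cone | $\infty$ | No finite order |

## 3 From score values to a sharp thickness law

Exact values on an open set determine any measure in $\mathcal M$ up to scale, by analyticity. For a thickened shell, the question is therefore how accurate the values must be.

Let $\nu$ be a junction of order $L<\infty$, and fix a form $P$ attaining that order. For $0<h\le R/4$ and $0<\varepsilon\le1$, define

$$A_h=\{R-h\le|z|\le R\},\qquad \mathcal U(\varepsilon,h)=\Big\{\mu\in\mathcal M:\ \sup_{c+A_h}|F_\mu-F_\nu|\le\varepsilon\Big\}.$$

We measure a competitor by its *off-cone moment* and its *interior score error*:

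$$\mathcal E(\mu)=\frac{\int P(u)\,e^{-|u-c|^2/2}\,d\mu(u)}{q_\mu(c)},\qquad \mathcal I(\mu)=\sup_{c+B_{R/2}}|F_\mu-F_\nu| .$$

For planar lines with unit normals $n_j$, take $P(u)=\prod_{j=1}^L(n_j\cdot u)^2$. Then $\mathcal E$ bounds the Gaussian-weighted $2L$-th moment of the distance to their union.

**Idea.** Cutting off the average used in Theorem 1(a) spreads its boundary terms over $A_h$. Only score values remain, at a cost of $h^{1-L}$. In the other direction, an impostor from Theorem 1(b) has score error $O(h^{L-1})$ on $A_h$.

**Theorem 2 (Thickness law).** Put $\theta=\min\{1,\varepsilon h^{1-L}\}$. For every $\gamma\in(0,1)$,

$$\boxed{\;C^{-1}\theta\le\sup_{\mathcal U(\varepsilon,h)}\mathcal E\le C\theta,\qquad C^{-1}\theta\le\sup_{\mathcal U(\varepsilon,h)}\mathcal I\le C_\gamma\theta^\gamma .\;}$$

The constants depend on $\nu,P,c,R$, and $C_\gamma$ also on $\gamma$. They do not depend on $\varepsilon$ or $h$.

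Both worst-case errors tend to zero exactly when $\varepsilon/h^{L-1}\to0$. A straight branch can be checked on an arbitrarily thin shell. A crossing requires $\varepsilon\ll h$, and a Y requires $\varepsilon\ll h^2$. One may take $\nu$ to be a junction fitted by any method. Its residual on $c+A_h$ then bounds both errors without a geometric assumption on the true measure. Appendix C contains the proof.

## 4 Tangent geometry from the radial score

Theorem 1 shows that score values on one sphere at one noise level cannot establish a genuine planar junction. We now keep that observation and let the noise decrease. For $\mu\in\mathcal M$ and $x_0\in\mathbb R^D$, put

$$\mu_\sigma(E)=\mu(x_0+\sigma E),\qquad \eta_\sigma(\omega)=\sigma\,\omega\cdot s_\sigma(x_0+\sigma R\omega),\quad\omega\in\mathbb S^{D-1}.$$

We call $\eta_\sigma$ the *radial shell score*. A Radon measure $\nu$ is *$d$-homogeneous* if $\nu(tE)=t^d\nu(E)$ for all $t>0$. For $d>0$ this is the model $r^{d-1}dr\,d\Lambda$ of [1], and for $d=0$ it is a point mass.

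**Idea.** In logarithmic scale, the smoothed density solves an Ornstein–Uhlenbeck heat equation inside the shell. The radial score is its Robin boundary coefficient. When that coefficient converges, the maximum principle leaves only one positive limiting profile.

**Theorem 3 (Radial criterion for a tangent cone).** Fix one $R>0$. The following are equivalent as $\sigma\to0$.

**(i)** For every $\omega$, $\eta_\sigma(\omega)$ has a finite limit $\eta(\omega)$.

**(ii)** For some constants $b_\sigma>0$, the measures $b_\sigma\mu_\sigma$ converge vaguely to a nonzero $d$-homogeneous measure $\nu$, with $d\ge0$.

When they hold, $\sigma s_\sigma(x_0+\sigma z)\to F_\nu(z)$ locally uniformly on $\mathbb R^D$. Moreover, $d$ is the largest eigenvalue of

$$\Delta\phi+z\cdot\nabla\phi+D\phi=d\,\phi\ \ \text{in }B,\qquad \partial_r\phi(R\omega)=\eta(\omega)\phi(R\omega),\tag{2}$$

and its eigenspace is spanned by $q_\nu$. Hence $\eta$ determines $d$, and determines $\nu$ up to scale.

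If also $\sup_\omega|\eta_\sigma-\eta|=O(\sigma^\beta)$ for some $\beta>0$, then $\nu$ can be normalized so that $\sigma^{-d}\mu_\sigma\to\nu$ vaguely and

$$\|\sigma^{-d}q_{\mu_\sigma}-q_\nu\|_{C^1(\bar B_{R'})}=O(\sigma^\beta)\qquad\text{for every }R'<R.\tag{3}$$

Appendix D proves the theorem. Condition (i) does not assume that the limit is the score of a cone, or that $\mu$ is doubling at $x_0$. Estimate (3) is the Gaussian-weighted tangent approximation that enters the finite-data bound of [1] as a hypothesis.

The tangential component gives no such criterion. It vanishes at every scale for every rotation-invariant measure, however irregular the radial mass.

## 5 Related work

**Junctions in score fields.** Zhao and Ni [1] prove one-shell injectivity among cones with a common center and degree. They also derive the differential equation in (2) for homogeneous measures and use it for calibration. Their sequel [2] recovers curvature and density slopes on supplied branches. Sarkar and Baichoo [3] obtain Lipschitz recovery from an open window within a compact class of ray junctions under unknown blur, with extensions to misfit and curved arms. These results estimate the parameters of a branch model. Theorems 1 and 2 instead compare a junction with arbitrary positive measures.

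**Moment problems and polyharmonic uniqueness.** The closest uniqueness theorem is due to Kounchev and Render [5]. Two compactly supported measures that both lie on a given algebraic set are equal if their polyharmonic moments of a suitable order agree. Shell data are the analogous moments for powers of $\Delta-R^2$. Here the support of the competitor is a conclusion, and we find the exact order needed to reach it.

Render [6] uses nonnegative forms in Fischer decompositions and polyharmonic uniqueness. The leading-term argument in Lemma 2 and the finite-dimensional solve in Appendix C belong to that tradition. The duality between determinate positive measures and nonnegative test functions is classical [7]. Lemma 1 uses an elementary uncertainty estimate of Logvinenko–Sereda type.

**Forward limits and their converses.** Forward score asymptotics at singular points appear in [1, 4]. Converse Fatou theorems deduce differentiability of a boundary measure from convergence of a positive solution in a full approach region [8, 9]. Theorem 3 follows their blow-up strategy, but observes only a logarithmic radial derivative on one paraboloid and allows an unknown cone of unknown dimension. Uniqueness of positive entire solutions of parabolic boundary problems is known [10], and we include a short proof of the case needed. That a unique tangent measure is homogeneous is standard in the theory begun in [11].

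## 6 Limitations and conclusion

The competitors are scores of positive measures. A learned vector field need not be such a score, so applying Theorem 2 to data requires a bound on the network error over the thickened shell. The constants are not uniform over junctions. The impostors come from compactness and duality, with no explicit value of $\delta$. Theorem 3 tests a supplied point over all small noise levels. We do not determine how many separate shells of score values are needed at one noise level, and we report no experiments.

At one noise level, a shell can establish a junction precisely when its data reach the order of the junction. The same integer fixes the accuracy required of score values on a thin shell. In the small-noise limit, one scalar component suffices for every homogeneous measure.

## References

[1] Z. Zhao and Q. Ni. Recovering weighted tangent geometry from a single-scale score field. arXiv:2608.22334, 2026.

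[2] Z. Zhao and Q. Ni. Resolving curvature and density at branching junctions from score queries. arXiv:2609.01319, 2026.

[3] S. Sarkar and S. Baichoo. Junction geometry survives an unidentifiable blur. arXiv:2610.23912, 2026.

[4] N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

[5] O. Kounchev and H. Render. Polyharmonicity and algebraic support of measures. arXiv:1112.1511.

[6] H. Render. Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. *Duke Math. J.* 142, 2008.

[7] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[8] W. Ramey and D. Ullrich. On the behavior of harmonic functions near a boundary point. *Trans. Amer. Math. Soc.* 305, 1988.

[9] J. Sarkar. On parabolic convergence of positive solutions of the heat equation. arXiv:2012.11234.

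[10] J. Húska. Harnack inequality and exponential separation for oblique derivative problems on Lipschitz domains. *J. Differential Equations* 226, 2006.

[11] D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125, 1987.

[12] M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

[13] B. Reznick. On Hilbert's construction of positive polynomials. arXiv:0707.2156.

## Appendix A. Proof of one-shell rigidity

Define

$$dm_\mu(u)=e^{-|u-c|^2/2}d\mu(u),\qquad Z_\mu(z)=\int e^{z\cdot u}\,dm_\mu(u).$$

The function $Z_\mu$ is entire, and $\log Z_\mu$ is convex on $\mathbb R^D$. Expanding the Gaussian gives

$$F_\mu(c+z)=\nabla\log Z_\mu(z)-z-c.\tag{4}$$

Put $G=Z_\mu-Z_\nu$. By (4), the score difference is $\nabla\log(Z_\mu/Z_\nu)$. Since $S$ is connected, $\mu\sim_k\nu$ holds if and only if, after multiplying $\mu$ by a positive constant,

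$$\partial^\alpha G=0\quad\text{on }S,\qquad|\alpha|\le k.\tag{5}$$

In this appendix and Appendix C, $P$ is a nonzero nonnegative form of degree $2L$ vanishing on $\Gamma$. Since $\nu$ is supported in $\Gamma$,

$$P(\partial)G(z)=\int P(u)e^{z\cdot u}\,dm_\mu(u)\ \ge0.\tag{6}$$

**Lemma 1 (Coercivity).** If $v\in C^\infty(\bar B)$ is real and $\partial^\alpha v=0$ on $S$ for $|\alpha|\le L-1$, then $\|v\|_{L^2(B)}\le C\|P(\partial)v\|_{L^2(B)}$.

*Proof.* The zero extension $v_0$ lies in $H^L(\mathbb R^D)$. Integrate each monomial of $P(\partial)$ by parts $L$ times. Plancherel's theorem for the unitary Fourier transform gives

$$(-1)^L\int_Bv\,P(\partial)v=\int P(\xi)|\hat v_0(\xi)|^2\,d\xi .$$

Rotate so that $P(e_1)>0$, and fix $\xi'\in\mathbb R^{D-1}$. The polynomial $t\mapsto P(t,\xi')$ has degree $2L$ and leading coefficient $P(e_1)$. It is therefore at least $P(e_1)r^{2L}$ outside $2L$ intervals of radius $r$, centered at the real parts of its roots.

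The function $\hat v_0(\cdot,\xi')$ is the Fourier transform of a function supported in $[-R,R]$. By Cauchy–Schwarz,

$$\sup_t|\hat v_0(t,\xi')|^2\le\frac R\pi\int|\hat v_0(t,\xi')|^2dt .$$

For $r=\pi/(8LR)$, the excluded intervals carry at most half of this integral. Integrating in $\xi'$ yields $\int P|\hat v_0|^2\ge\frac12P(e_1)r^{2L}\|v\|_{L^2(B)}^2$. Another application of Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 1(a).* Normalize $\mu$ so that (5) holds with $k=L$, and set

$$w(z)=(R^2-|z|^2)^{L-1}.$$

Integrate $\int_Bw\,P(\partial)G$ by parts $2L$ times. Each boundary term contains a product $\partial^\alpha w\,\partial^{\alpha'}G$ with $|\alpha|+|\alpha'|=2L-1$. If $|\alpha|\le L-2$, the first factor vanishes on $S$. Otherwise $|\alpha'|\le L$, and the second factor vanishes. Since $\deg w<2L$,

$$\int_Bw\,P(\partial)G=\int_BG\,P(\partial)w=0 .$$

As $w>0$ in $B$, (6) gives $P(\partial)G=0$ there. Lemma 1 gives $G=0$ in $B$. Uniqueness of the Laplace transform implies $m_\mu=m_\nu$, so $\mu=\nu$. ∎

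## Appendix B. Impostors below the junction order

Fix $0\le k<L$ and $\rho>0$. Put

$$N=\Delta-R^2,\qquad \mathcal H=\{f\in C^\infty(\mathbb R^D;\mathbb R):N^{k+1}f=0\}.$$

For $z\in S$ and a polynomial $p$, we have $N(pe^{z\cdot u})=(\Delta p+2z\cdot\nabla p)e^{z\cdot u}$. Thus $N$ lowers the degree of $p$, and

$$u^\alpha e^{z\cdot u}\in\mathcal H\qquad(z\in S,\ |\alpha|\le k).\tag{7}$$

We use two standard facts about the elliptic equation $N^{k+1}f=0$. Its solutions are real analytic, and they obey the interior estimates

$$\|f\|_{C^s(\bar B_{r'})}\le C_{s,r',r}\|f\|_{L^1(B_r)},\qquad r'<r.\tag{8}$$

**Lemma 2 (No nonnegative test vanishes on the junction).** Suppose $f\ge0$ solves $N^{k+1}f=0$ in $B_r$ and vanishes on $\Gamma$ near the origin. Then $f\equiv0$.

*Proof.* Otherwise, let $Q$ be the first nonzero homogeneous term of its Taylor series, of degree $n$. Since $f(0)=0$, we have $n\ge1$. The formula $Q(u)=\lim_{t\downarrow0}t^{-n}f(tu)$ shows that $Q\ge0$ and that $Q$ vanishes on $\Gamma$. Hence $n=2j$ with $j\ge L\ge k+1$.

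The terms of degree $n-2k-2$ in the equation give $\Delta^{k+1}Q=0$, so $\Delta^jQ=0$. But the rotational average of $Q$ is a positive multiple of $|u|^{2j}$. Averaging commutes with $\Delta$, and $\Delta^j|u|^{2j}\ne0$. This is a contradiction. ∎

**Lemma 3 (Radial averages).** There are smooth radial functions $\Phi_0,\dots,\Phi_k$, with $\Phi_0(0)=1$ and $\Phi_j(0)=0$ for $j\ge1$, such that

$$\psi*f=\sum_{j=0}^k\Big(\int\psi\,\Phi_j\Big)N^jf\tag{9}$$

for every $f\in\mathcal H$ and every bounded, compactly supported radial function $\psi$.

*Proof.* Let $\Psi_t(y)$ be the average of $e^{\sqrt t\,\omega\cdot y}$ over $\omega\in\mathbb S^{D-1}$, and put $\Phi_j=\partial_t^j\Psi_t/j!$ at $t=R^2$. Differentiating $(\Delta-t)\Psi_t=0$ and $\Psi_t(0)=1$ gives $N\Phi_0=0$, $N\Phi_j=\Phi_{j-1}$, and the stated values at zero.

Fix $x$. Subtract $\sum_{j\le k}N^jf(x)\Phi_j$ from the rotational average of $f(x+\cdot)$. The difference $e$ is radial and belongs to $\mathcal H$. It satisfies $N^ie(0)=0$ for all $i\ge0$, hence $\Delta^ie(0)=0$ for all $i$. A radial analytic function with this property is zero. Integrating against $\psi$ gives (9). ∎

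Set $\rho_1=3\rho/2$ and $m_0=m_\nu|_{B_\rho}$.

**Lemma 4 (The junction controls nonnegative tests).** There are $\delta_0\in(0,\rho/2)$ and $C_0<\infty$ such that every $f\in\mathcal H$ that is nonnegative on $A=\{\delta_0\le|u|\le\rho_1\}$ satisfies

$$\|f\|_{L^1(B_{\rho_1})}\le C_0\int f\,dm_0 .$$

*Proof.* If not, for all large $n$ there is $f_n\in\mathcal H$ with

$$f_n\ge0\ \text{ on }\{1/n\le|u|\le\rho_1\},\qquad\|f_n\|_{L^1(B_{\rho_1})}=1,\qquad\int f_n\,dm_0<1/n .$$

By (8), a subsequence converges with all derivatives on compact subsets of $B_{\rho_1}$. The limit $f$ is a nonnegative solution with $\int f\,dm_0\le0$. It vanishes on $\operatorname{supp}m_0$, so $f\equiv0$ by Lemma 2.

It remains to exclude concentration at the outer boundary. Apply (9) at the origin, with $\psi$ the indicator of $B_{\rho_1}$. Inside this ball, $f_n$ can be negative only on $B_{1/n}$, so

$$1\le\int_{B_{\rho_1}}f_n+2\int_{B_{1/n}}|f_n|=\sum_{j=0}^kN^jf_n(0)\int_{B_{\rho_1}}\Phi_j+2\int_{B_{1/n}}|f_n|\longrightarrow0 .$$

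This is a contradiction. ∎

*Proof of Theorem 1(b).* Let $\psi$ be a smooth radial probability density supported in $B_\delta$. By Lemma 3, $\psi*f=p_\delta(N)f$ on $\mathcal H$, where $p_\delta$ is a polynomial of degree at most $k$ that tends coefficientwise to $1$ as $\delta\to0$. Let $\tilde p_\delta$ be the degree-$k$ Taylor polynomial of $1/p_\delta$ at zero. Then $\tilde p_\delta\to1$. Since $N^{k+1}=0$ on $\mathcal H$,

$$\tilde p_\delta(N)(\psi*f)=f,\qquad f\in\mathcal H.\tag{10}$$

Define a linear functional on $\mathcal H$ by

$$\ell(f)=\int\tilde p_\delta(N)f\ d(m_0-m_\lambda).$$

The mass of $m_\lambda$ is at most $\delta$. By (8), we can fix $\delta<\delta_0/2$, independently of $\lambda$, so that

$$\Big|\ell(f)-\int f\,dm_0\Big|\le C_0^{-1}\|f\|_{L^1(B_{\rho_1})}\qquad(f\in\mathcal H).$$

Lemma 4 shows that $\ell(f)\ge0$ whenever $f\ge0$ on $A$. In particular, $\ell(f)$ depends only on $f|_A$.

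The subspace $\mathcal H|_A\subset C(A)$ contains a strictly positive function, by (7). The M. Riesz extension theorem therefore extends $\ell$ to a positive functional on $C(A)$. Thus $\ell(f)=\int f\,d\kappa$ for a finite positive measure $\kappa$ on $A$. Apply this identity to $\psi*f\in\mathcal H$ and use (10):

$$\int f\,dm_0=\int f\,dm_\lambda+\int f(u)\,(\psi*\kappa)(u)\,du,\qquad f\in\mathcal H.\tag{11}$$

Set $g(u)=e^{|u-c|^2/2}(\psi*\kappa)(u)$. This function is smooth, nonnegative, and compactly supported in $\{\delta<|u|<2\rho\}$. For the measure (1), equations (7) and (11) give (5), with no rescaling. ∎

## Appendix C. Proof of the thickness law

Constants in this appendix are independent of $\mu$, $\varepsilon$, and $h$.

**A priori bounds.** Let $\mu\in\mathcal U(\varepsilon,h)$, normalized so that $Z_\mu=Z_\nu$ at one point $z_0\in S$. Every point of $A_h$ is joined to $z_0$ within $A_h$ by a path of length at most $(\pi+1)R$. By (4), $|\log(Z_\mu/Z_\nu)|\le C\varepsilon$ there, and consequently

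$$|G|+|\nabla G|\le C\varepsilon\quad\text{on }A_h.\tag{12}$$

On $\bar B$, the convex function $\log Z_\mu$ lies below its maximum over $S$ and above its tangent plane at $z_0$. Hence $C^{-1}\le Z_\mu\le C$ on $\bar B$. Since $|Z_\mu(x+iy)|\le Z_\mu(x)$, Cauchy's estimates give

$$\|G\|_{C^s(\bar B_{3R/4})}\le C_s\qquad\text{for every }s.\tag{13}$$

In particular, $\mathcal I(\mu)$ and $\mathcal E(\mu)=P(\partial)G(0)/Z_\mu(0)$ are bounded. For the upper bounds we may therefore assume $\theta=\varepsilon h^{1-L}\le1$.

**Integration by parts using only score values.** Choose a radial $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, $\chi=1$ on $B_{R-h}$, and $|\partial^\alpha\chi|\le C_\alpha h^{-|\alpha|}$. Let $v$ be a polynomial divisible by $w=(R^2-|z|^2)^{L-1}$, and write $\|v\|_*=\|v\|_{C^{2L-1}(\bar B)}$. We claim that

$$\Big|\int_B\chi v\,P(\partial)G-\int_BG\,P(\partial)v\Big|\le C\theta\|v\|_* .\tag{14}$$

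Write $P(\xi)=\sum_i\xi_iQ_i(\xi)$ with forms $Q_i$ of degree $2L-1$. Then

$$\int_B\chi v\,P(\partial)G=-\sum_i\int_B\partial_iG\ Q_i(\partial)(\chi v).$$

On $A_h$ we have $|\partial^\alpha v|\le C\|v\|_*h^{L-1-|\alpha|}$ for $|\alpha|\le2L-1$. This follows from Taylor's theorem when $|\alpha|<L-1$, and from $h\le R$ otherwise. Leibniz's rule gives

$$|Q_i(\partial)((1-\chi)v)|\le C\|v\|_*h^{-L}\quad\text{on }A_h .$$

The volume of $A_h$ is at most $Ch$. By (12), replacing $\chi v$ by $v$ in the sum above changes it by at most $C\theta\|v\|_*$. One more integration by parts gives $\int_BG\,P(\partial)v$ and a boundary term of size at most $C\varepsilon\|v\|_*\le C\theta\|v\|_*$. This proves (14).

**The off-cone moment.** Take $v=w$ in (14). Since $P(\partial)w=0$,

$$0\le\int_B\chi w\,P(\partial)G\le C\theta.\tag{15}$$

By (6), $P(\partial)G$ is convex. The weight $\chi w$ is even and nonnegative, and its integral is bounded below. Jensen's inequality gives $P(\partial)G(0)\le C\theta$, so $\mathcal E(\mu)\le C\theta$.

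**The interior score.** The linear map

$$p\longmapsto P(\partial)\big[(R^2-|z|^2)^Lp\big]$$

preserves the polynomials of degree at most $n$. It is injective by Lemma 1, hence bijective. Given a polynomial $\psi$ of degree at most $n$, where $n\ge1$, we can thus solve $P(\partial)v=\psi$ with $v=(R^2-|z|^2)^Lp$. Lemma 1 gives $\|v\|_{L^2(B)}\le C\|\psi\|_{L^2(B)}$.

For a polynomial $f$ of degree at most $m$, $m\ge1$, the Markov and Nikolskii inequalities on $B$ state that $\|\nabla f\|_\infty\le Cm^2\|f\|_\infty$ and $\|f\|_\infty\le Cm^D\|f\|_{L^2}$. Therefore $\|v\|_*\le Cn^a\|\psi\|_{L^2(B)}$, with $a=4L+D$.

Also $|v|\le C\|v\|_*w$ on $B$. Because $P(\partial)G\ge0$, (15) bounds the first integral in (14) by $C\theta\|v\|_*$ in absolute value. It follows that

$$\Big|\int_BG\psi\Big|\le C\theta\,n^a\|\psi\|_{L^2(B)}.\tag{16}$$

Now let $\psi\in C_c^\infty(B)$. Jackson's theorem supplies polynomials $\psi_j$ of degree at most $2^j$ with $\|\psi-\psi_j\|_{L^\infty(B)}\le C2^{-j(a+1)}\|\psi\|_{C^{a+1}}$. Apply (16) to $\psi_0$ and to each difference $\psi_{j+1}-\psi_j$, and sum:

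$$\Big|\int_BG\psi\Big|\le C\theta\|\psi\|_{C^{a+1}} .$$

Fix $\zeta\in C_c^\infty(B_{3R/4})$ equal to one on $B_{R/2}$. Sobolev embedding and duality give $\|\zeta G\|_{H^{-s_0}}\le C\theta$ for $s_0=a+1+D$. By (13), $\|\zeta G\|_{H^s}\le C_s$ for every $s$. For $s>D+1$, interpolation yields

$$\|\zeta G\|_{C^1}\le C\|\zeta G\|_{H^{D+1}}\le C_s\,\theta^{(s-D-1)/(s+s_0)} .$$

The exponent tends to one as $s\to\infty$. Equation (4) and the lower bound on $Z_\mu$ now give $\mathcal I(\mu)\le C_\gamma\theta^\gamma$.

**Lower bounds.** Apply Appendix B with $k=L-1$ and $\rho=1$. Take $\lambda$ to be a nonzero point mass at a point of $B_\delta$ where $P>0$. Call the resulting measure $\mu_1$, and put

$$\mu_t=(1-t)\nu+t\mu_1\quad(0\le t\le1),\qquad H=Z_{\mu_1}/Z_\nu-1 .$$

By (4),

$$(F_{\mu_t}-F_\nu)(c+z)=\frac{t\,\nabla H(z)}{1+tH(z)} .$$

On $\bar B$, the denominator lies between two positive constants independent of $t$. By (5), $H$ and its derivatives through order $L-1$ vanish on $S$. Thus $|\nabla H|\le Ch^{L-1}$ on $A_h$. For a small fixed $t_0>0$, the choice $t=t_0\theta$ therefore gives $\mu_t\in\mathcal U(\varepsilon,h)$.

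The point mass gives $\mathcal E(\mu_t)\ge t/C$. Since $\mu_1$ is not a multiple of $\nu$, the analytic function $H$ is nonconstant on $B_{R/2}$. Hence $\mathcal I(\mu_t)\ge t/C$ as well. ∎

## Appendix D. Proof of the radial criterion

Take $x_0=c=0$. For fixed $C$ and $p$, the positive measures satisfying

$$\nu(B_t)\le Ct^p\qquad(t\ge1)\tag{17}$$

form a compact metrizable set in the vague topology. Their Gaussian tails are uniformly small. On this set, vague convergence therefore implies locally uniform convergence of $q_\nu$ and all its derivatives.

For any $\nu\in\mathcal M$, put

$$U_\nu(z,\tau)=q_{\nu(e^\tau\cdot)}(z)=\int e^{-|z-e^{-\tau}u|^2/2}\,d\nu(u).$$

Differentiation under the integral gives

$$\partial_\tau U_\nu=\Delta U_\nu+z\cdot\nabla U_\nu+D\,U_\nu.\tag{18}$$

### D.1 Convergence of the radial score gives a cone

**Compactness.** Assume (i). Set $M(\sigma)=q_{\mu_\sigma}(0)$ and $\nu_\sigma=\mu_\sigma/M(\sigma)$, so that $m_{\nu_\sigma}$ is a probability measure. Convexity and (4) give

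$$\log Z_{\nu_\sigma}(R\omega)\le R\omega\cdot\nabla\log Z_{\nu_\sigma}(R\omega)=R\,(\eta_\sigma(\omega)+R).$$

Using the $2D$ directions $\pm e_i$ bounds every $\int\cosh(Ru_i)\,dm_{\nu_\sigma}$ for small $\sigma$. Hence there are $p$ and $\sigma_0$ such that

$$\frac{\sigma M'(\sigma)}{M(\sigma)}=\int|u|^2\,dm_{\nu_\sigma}(u)\le p,\qquad\sigma\le\sigma_0 .$$

Above $\sigma_0$, the function $M$ grows at most polynomially, because $\mu\in\mathcal M$. After enlarging $p$, we obtain $M(t\sigma)\le Ct^pM(\sigma)$ for all $t\ge1$ and $\sigma\le\sigma_0$. Since $\mu(B_{t\sigma})\le e^{1/2}M(t\sigma)$, the measures $\nu_\sigma$ satisfy (17) uniformly.

Let $\mathcal T$ be their set of limit points as $\sigma\to0$. It is nonempty and compact. Every $\nu\in\mathcal T$ satisfies $q_\nu(0)=1$ and $\partial_rq_\nu=\eta\,q_\nu$ on $S$. If $\nu_{\sigma_j}\to\nu$ and $t>0$, then $\nu_{t\sigma_j}$ converges to a positive multiple of $\nu(t\,\cdot)$. Thus $\mathcal T$ is invariant under dilation followed by normalization.

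**Uniqueness.** Choose $(\nu,\nu')\in\mathcal T^2$ maximizing the continuous function

$$\Omega(\nu,\nu')=\operatorname{osc}_{\bar B}\log(q_{\nu'}/q_\nu),$$

where $\operatorname{osc}$ is maximum minus minimum. By (18) and dilation invariance, $V=U_{\nu'}/U_\nu$ satisfies

$$\partial_\tau V=\Delta V+(z+2\nabla\log U_\nu)\cdot\nabla V\ \ \text{in }B,\qquad\partial_rV=0\ \ \text{on }S,\tag{19}$$

for $-1\le\tau\le0$.

The strong maximum principle and Hopf boundary lemma [12, Chapter 3] give an alternative for this Neumann problem. Either $V$ is constant, or its maximum at $\tau=0$ is strictly smaller, and its minimum strictly larger, than at $\tau=-1$. In the second case, the normalized dilates at $\tau=-1$ would have a larger value of $\Omega$. Hence $V$ is constant, and $\Omega$ vanishes on $\mathcal T^2$.

Normalization and uniqueness of the Laplace transform show that $\mathcal T$ consists of one measure $\nu$. Thus $\nu_\sigma\to\nu$, and $\nu(t\,\cdot)=b(t)\nu$ for some $b(t)>0$. The function $b$ is multiplicative. Evaluating on a centered ball of positive mass shows that it is nondecreasing. Therefore $b(t)=t^d$ with $d\ge0$, which proves (ii).

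### D.2 The converse and the Robin eigenvalue

Assume (ii). A nonzero homogeneous Radon measure gives positive mass to $B_1$ and zero mass to each centered sphere of positive radius. Hence

$$b_\sigma\mu(B_\sigma)\to\nu(B_1),\qquad\mu(B_{2\sigma})/\mu(B_\sigma)\to2^d .$$

Iterate the resulting doubling bound at small radii, and use polynomial growth at large radii. This shows that $b_\sigma\mu_\sigma$ satisfies (17) uniformly for small $\sigma$. Therefore $\sigma s_\sigma(\sigma z)=F_{\mu_\sigma}(z)\to F_\nu(z)$ locally uniformly, which gives (i).

Since $U_\nu=e^{d\tau}q_\nu$, equation (18) shows that $q_\nu$ solves (2). Let $\phi=q_\nu f$ be an eigenfunction with eigenvalue $d'$, and put $\varrho=q_\nu^2e^{|z|^2/2}$. Then $\nabla\cdot(\varrho\nabla f)=(d'-d)\varrho f$ in $B$, and $\partial_rf=0$ on $S$. Integration by parts gives

$$(d-d')\int_B\varrho|f|^2=\int_B\varrho|\nabla f|^2 .$$

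Thus $d'\le d$, with equality only for constant $f$. Finally, $q_\nu|_B$ determines $\nu$ by uniqueness of the Laplace transform.

### D.3 Transfer of the convergence rate

Write $\sigma=e^\tau$. Choose $K$ and $\tau_0\le0$ so that $|\eta_\sigma-\eta|<Ke^{\beta\tau}$ for $\tau\le\tau_0$. With $\nu$ as in D.1, put

$$v=\log\frac{U_\mu}{e^{d\tau}q_\nu},\qquad X=z+2F_\nu .$$

As in (19),

$$\partial_\tau v=\Delta v+|\nabla v|^2+X\cdot\nabla v\ \ \text{in }B,\qquad|\partial_rv|<Ke^{\beta\tau}\ \ \text{on }S .$$

Define $\Theta(z,\tau)=Ke^{\beta\tau}\big(|z|^2/(2R)+K'\big)$. For sufficiently large $K'$ and all $\tau\le\tau_0$,

$$\partial_\tau\Theta>|\Delta\Theta|+|\nabla\Theta|^2+|X\cdot\nabla\Theta|\ \ \text{in }B,\qquad\partial_r\Theta=Ke^{\beta\tau}\ \ \text{on }S .$$

Consider a maximum of $v-\Theta$ over $\bar B\times[\tau',\tau_0]$. It cannot lie on $S$, where the outward derivative is negative. At an interior maximum after time $\tau'$, we would have $\nabla v=\nabla\Theta$, $\Delta v\le\Delta\Theta$, and $\partial_\tau v\ge\partial_\tau\Theta$. These relations contradict the choice of $K'$. The maximum therefore occurs at time $\tau'$.

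The same argument applies to the minimum of $v+\Theta$. Consequently,

$$|v(z,\tau)-v(0,\tau')|\le\Theta(z,\tau)+\operatorname{osc}_{\bar B}v(\cdot,\tau'),\qquad\tau'\le\tau\le\tau_0 .$$

By D.1, the last term tends to zero as $\tau'\to-\infty$. Taking $z=0$ shows that $v(0,\tau')$ has a finite limit $v_\infty$. It follows that $|v-v_\infty|\le Ce^{\beta\tau}$ on $\bar B$.

Replace $\nu$ by $e^{v_\infty}\nu$. Then $\sigma^{-d}\mu_\sigma\to\nu$, and $E=e^{-d\tau}U_\mu-q_\nu$ is $O(e^{\beta\tau})$ on $\bar B$. It solves

$$\partial_\tau E=\Delta E+z\cdot\nabla E+(D-d)E,$$

whose coefficients do not depend on $\tau$. The interior parabolic gradient estimate on $B\times[\tau-1,\tau]$ gives (3). ∎

## Appendix E. Orders of finite-ray junctions

*Proof of Proposition 1.* The zero set of a nonzero nonnegative quadratic form is a proper subspace, and the square of a linear form vanishes on a hyperplane. No nonzero polynomial vanishes on an open set. This proves the first statement.

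Every real linear factor of a nonnegative binary form has even multiplicity. Vanishing on $\ell$ distinct lines therefore requires degree at least $2\ell$, and $\prod_j(n_j\cdot u)^2$ attains that degree.

Finally, the forms of degree $\ell$ make up a space of dimension $\binom{\ell+D-1}{\ell}$. Each ray imposes one linear condition. If there are fewer rays than this dimension, a nonzero form vanishes on all of them, and we take its square. ∎

**Sums of squares do not give the threshold.** In $\mathbb R^3$, take the ten rays through $(1,\pm1,0)$ and the eight points $(x,y,1)$ with $x,y\in\{-1,0,1\}$ not both zero. The cubic forms vanishing at the eight points are spanned by $x^3-xz^2$ and $y^3-yz^2$. No nonzero combination vanishes at both remaining points. A nonzero sum of squares vanishing on the ten rays therefore has degree at least eight.

Robinson's nonnegative sextic [13],

$$x^6+y^6+z^6-x^4(y^2+z^2)-y^4(x^2+z^2)-z^4(x^2+y^2)+3x^2y^2z^2,$$

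vanishes on all ten. By Hilbert's theorem, every nonnegative ternary form of degree at most four is a sum of squares, so $L=3$. The score and two derivatives on one shell thus identify this junction, one order earlier than any sum-of-squares choice of $P$ would show.
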